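# FAULTS AGAINST DRIFT: THE EXACT SHOT EXPONENT OF QUANTUM KERNEL LEARNING UNDER DRIFTING PAULI NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shot counts for quantum kernel machines usually assume that every circuit run is an unbiased coin for one fixed kernel. We determine the cost of learning when runs instead suffer Pauli–Lindblad noise whose rates are unknown and follow an arbitrary sequence fixed in advance. The learner knows the possible faults and caps on their rates, which total $\Lambda$ per feature circuit. It reaches the inputs only through inversion tests, into which it may insert listed faults. On a batch of test points, its error must come within a fixed small excess of the hinge risk of the best ideal-kernel classifier of norm $B$. We prove that the worst-case number of shots per predicted label is $B^{\kappa(\Lambda)+o(1)}$, where

$$\kappa(\Lambda)=4\quad(\Lambda\le\pi/2),\qquad \kappa(\Lambda)=\frac{\pi}{\arctan(\pi/(2\Lambda))}\quad(\Lambda>\pi/2).$$

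Below $\pi/2$ expected faults, drift costs only a constant factor. Above it, the exponent rises for every learner in this model. If the rates in the two halves of the circuit stay close, the optimal cost is $\Theta(e^{8\Lambda}B^4)$ for all $\Lambda$, the same as for perfectly known static noise. Our learners use no calibration circuits, and their shot counts do not depend on the number of qubits, gates or fault types.

## 1 Introduction

A quantum kernel machine compares two inputs by preparing the state of one, undoing the preparation of the other, and checking whether all qubits return to zero (Havlíček et al., 2019). Each such *shot* gives one bit, and the number of shots is the main cost of training and prediction (Gentinetta et al., 2024; Gil-Fuster et al., 2026). Anonymous (2027) showed that an SVM can be trained on these bits directly. Their guarantees require a fixed positive-semidefinite (PSD) kernel and unbiased shots. They study noise and drift by simulation and leave both outside the theory.

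On a noisy device the mean of a shot is biased, need not define a PSD kernel (Hubregtsen et al., 2022), and changes during the experiment. Probabilistic error cancellation removes the bias if the noise is known (Temme et al., 2017; van den Berg et al., 2023). Other methods obtain that knowledge from auxiliary circuits (Strikis et al., 2021; Xie et al., 2025). We ask how many shots it takes to learn as well as the ideal kernel allows when the noise is unknown and keeps changing.

The answer has a threshold. Imagine a component of the feature vector that is multiplied by a complex number $z$, with $|z|<1$, whenever a fault occurs. Noise of strength $\Lambda$ in the forward half of the circuit multiplies its contribution to the overlap by $e^{\Lambda(z-1)}$. The same noise in the backward half multiplies it by the conjugate. A device that switches randomly between the two leaves a factor proportional to $\cos(\Lambda\operatorname{Im}z)$, which can vanish exactly when $\Lambda>\pi/2$. A quantum circuit can imitate such a component only approximately, and the quality of the best imitation sets the exponent.

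Two learners achieve the resulting rates. Both add random faults on purpose and let the labels decide how to use them. The *mirrored-fault SVM* inserts the same faults in both halves. The *fault-landmark SVM* treats fault patterns as random features. Appendix B compares them with earlier work.

In the model of Section 2, our contributions are:

- **The exact exponent.** Upper and lower bounds meet at $B^{\kappa(\Lambda)+o(1)}$ shots per label for every $\Lambda$ (Theorem 1).
- **A noisy kernel that dominates the ideal one.** If the rates in the two halves differ by less than $\pi/2$ in a weighted norm, mirrored faults give an effective kernel $\bar K\succeq cK$. This holds even when the drift reacts to earlier outcomes (Theorem 2).
- **The exact overhead.** In that regime the cost $e^{8\Lambda}B^4$ is optimal up to a constant, even for known static noise. Without inserted faults, no number of shots suffices in the worst case (Theorem 3).
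- **A law for error cancellation.** If the rates fluctuate independently between shots with a known distribution, one ideal kernel entry costs $\eta^{-\kappa(\Lambda)/2+o(1)}$ shots at accuracy $\eta$ in the worst case (Corollary 4).

## 2 Setting and oracle model

A feature circuit $U(x)=U_D(x)\cdots U_1(x)$ consists of arbitrary unitary blocks acting on $|0\rangle$. Its *slices* are the times before, between and after the blocks. A *fault type* is a Pauli operator at one slice. The learner is given fault types $g_1,\dots,g_m$ and caps $r_1,\dots,r_m>0$. Put

$$\Lambda=\sum_\ell r_\ell,\qquad \nu_\ell=r_\ell/\Lambda,\qquad \|\xi\|_\nu^2=\sum_\ell \xi_\ell^2/\nu_\ell .$$

Up to phases, the fault types generate a finite group $\mathbb G$ of *patterns*. We write it additively, so $a+a=0$. Let $\phi_a(x)$ be the density matrix prepared when pattern $a$ occurs. With the Hilbert–Schmidt inner product, the ideal kernel is $K(x,x')=\langle\phi_0(x),\phi_0(x')\rangle$.

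**Noisy shot oracle.** Before each shot the device fixes rates $s,s'\in\prod_\ell[0,r_\ell]$. Fault $g_\ell$ then occurs $\mathrm{Poisson}(s_\ell)$ times in the forward half and $\mathrm{Poisson}(s'_\ell)$ times at the mirrored slice of the backward half, all independently. Call the resulting patterns $F,F'$. The learner chooses examples $i,j$ and patterns $a,b\in\mathbb G$ to insert, and receives

$$Z\sim\mathrm{Bernoulli}\big(\mathbb E\langle\phi_{a+F}(x_i),\phi_{b+F'}(x_j)\rangle\big).\tag{1}$$

This is the Pauli–Lindblad model of van den Berg et al. (2023), which is motivated by randomized compiling (Wallman & Emerson, 2016). Preparation and readout flips are faults at the first slice. Probabilistic error cancellation and probabilistic noise amplification use exactly these insertions.

**Drift.** Drift is *oblivious* if the sequence of rates is fixed before the experiment, or drawn independently of it. It is *adaptive* if the rates may also depend on the examples and on all earlier circuits and outcomes. In neither case may they depend on the current circuit. The *mismatch* of a shot is $\|s-s'\|_\nu$. It never exceeds $\Lambda$.

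**Task and cost.** Draw $2N$ independent examples $(x_i,y_i)$, with $y_i=\pm1$, from an unknown distribution and group them in pairs. In each pair a fair coin, hidden from the device, selects the label to be revealed. The learner takes at most $T$ shots, possibly adaptively, and predicts the $N$ hidden labels. It has no other access to the inputs. Its error is the expected fraction of mistakes. The benchmark is

$$L_B=\min_{\|w\|\le B}\ \mathbb E\,(1-y\langle w,\phi_0(x)\rangle)_+ .$$

In particular, $L_B=0$ when the ideal features have margin $1/B$.

Let $S(\Lambda,B,\epsilon)$ be the infimum of $T/N$ over learners whose error is at most $L_B+\epsilon$ for every circuit, every fault list with total cap $\Lambda$, every distribution and every oblivious drift. Here $N$ and $T$ may depend only on $\Lambda,B,\epsilon$.

## 3 Inserted faults as learning primitives

Both learners draw all their circuits in advance, without looking at the labels. A *random fault* is $g_\ell$ with probability $\nu_\ell$. The law $\mathrm{Geom}(\rho)$ gives $k\ge0$ probability $(1-\rho)\rho^k$.

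### 3.1 Mirrored-fault SVM

Let $\sigma<\pi/2$ bound the mismatch, and put $\rho=2\sigma/\pi$. Let $\mu$ be the law of a sum of $k$ independent random faults, where $k$ is the sum of independent $\mathrm{Poisson}(\Lambda)$ and $\mathrm{Geom}(\rho)$ variables.

For each of $T=N^3$ shots, draw $I_t,J_t$ independently and uniformly from all $2N$ examples, and draw $a_t\sim\mu$. Insert $a_t$ in **both** halves. With $e_i$ the standard basis vectors, form

$$\widehat K=\frac{(2N)^2}{2T}\sum_t Z_t\,(e_{I_t}e_{J_t}^\top+e_{J_t}e_{I_t}^\top).$$

Let $\mathcal A$ be the set of vectors in $[0,1/N]^{2N}$ supported on the labeled examples, and define

$$\widehat D(\alpha)=\mathbf 1^\top\alpha-\frac1{2\lambda}(y\odot\alpha)^\top\widehat K(y\odot\alpha).$$

Find any $\alpha\in\mathcal A$ with

$$\max_{\beta\in\mathcal A}\langle\nabla\widehat D(\alpha),\beta-\alpha\rangle\le\frac1{\lambda N}.\tag{2}$$

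Frank–Wolfe does this in polynomial time even when $\widehat D$ is not concave (Lacoste-Julien, 2016). Predict with the signs of $\widehat f=\lambda^{-1}\widehat K(y\odot\alpha)$.

### 3.2 Fault-landmark SVM

Now regard the whole test as one circuit, with $2m$ fault types, pattern group $\mathbb G^2$ and $\nu=(r,r)/(2\Lambda)$. Let $\mu$ be the law of a sum of $\mathrm{Geom}(\rho)$ random faults. The parameter $\rho<1$ is chosen in Appendix C.4.

Draw $N$ independent landmarks $(z_j,a_j)$, with $z_j$ uniform in $\{1,\dots,2N\}$ and $a_j\sim\mu$. For each of $T=2N^2$ shots, pick a cell $(i,j)$ uniformly and test example $i$ against example $z_j$ with insertion $a_j$. Let $H_{ij}$ count the ones recorded in that cell. Train an ordinary linear SVM on the features $H_{i\cdot}/\sqrt N$ and predict with it.

## 4 Guarantees and information limits

Proofs appear in Appendix C. Throughout,

$$\theta=\min\Big\{1,\frac{\pi}{2\Lambda}\Big\},\qquad \omega=\frac4\pi\arctan\theta,\qquad \kappa(\Lambda)=\frac4\omega .$$

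**Theorem 1 (Exact shot exponent).** *For every $\Lambda>0$ and fixed $0<\epsilon\le1/4$,*

$$\lim_{B\to\infty}\frac{\log S(\Lambda,B,\epsilon)}{\log B}=\kappa(\Lambda).$$

*More precisely:*

*(a) For every $\kappa'>\kappa(\Lambda)$ and $B\ge1$, the fault-landmark SVM gives $S\le C(\Lambda,\kappa')\,(B/\epsilon)^{\kappa'}$.*

*(b) If $\Lambda>\pi/2$, then $S\ge c(\Lambda)\,(B^2/\log B)^{\kappa(\Lambda)/2}$ for all large $B$. This holds even if the rates are independent across shots and their distribution is known.*

*(c) If $\Lambda<\pi/2$, then $S=\Theta(B^4)$ at fixed $\Lambda$ and $\epsilon$.*

The exponent is about $4.72$ at $\Lambda=2$ and $6.51$ at $\Lambda=3$, and it grows like $2\Lambda$. The hard device in (b) is simple. On each shot a fair coin decides which half of the circuit is noisy.

**Theorem 2 (Mirrored faults).** *Let $\Lambda>0$ be arbitrary. Suppose the drift is adaptive and every shot has mismatch at most $\sigma<\pi/2$. Put*

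$$c=\Big(1-\frac{2\sigma}{\pi}\Big)\cos\Big(\sqrt{\pi\sigma/2}\Big)\,e^{-4\Lambda}.$$

*Let $K_t(x,x')$ be the mean of shot $t$, averaged over the insertion $a=b\sim\mu$ of Section 3.1 and over the two orders of $x,x'$. Then*

$$K_t\succeq cK\qquad\text{for every }t.\tag{3}$$

*With $\lambda=5\sqrt{c/N}/B$, the mirrored-fault SVM has error at most*

$$L_B+\frac{5B}{\sqrt{cN}}.\tag{4}$$

*For $\epsilon\le B$, it therefore reaches excess $\epsilon$ with $O_\sigma\big(e^{8\Lambda}(B/\epsilon)^4\big)$ shots per label.*

The kernel $K_t$ may be far from $K$. Equation 3 says that it can still express every ideal classifier exactly, with squared norm larger by a factor of at most $1/c$. The inequality survives averaging over time, which is why the drift may be arbitrarily fast.

**Theorem 3 (Limits under known static noise).** *Let $\Lambda>0$, and let the rates be known and constant, with $s=s'=r$. Take the worst case over circuits, fault lists of total cap $\Lambda$, and distributions with $L_B=0$.*

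*(a) If $B\ge2\sqrt2$, error at most $1/4$ requires $T/N\ge e^{8\Lambda}B^4/144$.*

*(b) If $B\ge2\sqrt2\coth\Lambda$, a learner that inserts no faults has worst-case error at least $1/2$, for all $N$ and $T$.*

The factor $e^{8\Lambda}$ is also the usual variance overhead of probabilistic error cancellation on this circuit. Under the mismatch condition, exact knowledge of the noise thus saves at most a constant factor in worst-case shots per label. Part (b) applies to every method that uses plain inversion tests, including those of Anonymous (2027).

Table 1: Worst-case shots per predicted label, at fixed $\epsilon\le1/4$ and large $B$.

| Rates | Insertions | Shots per label |
|---|---|---|
| Known and static | none | no finite number |
| Known and static, $s=s'=r$ | allowed | $\Theta(e^{8\Lambda}B^4)$ |
| Adaptive drift, mismatch $\le\sigma<\pi/2$ | allowed | $\Theta_\sigma(e^{8\Lambda}B^4)$ |
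| Adaptive drift, $\Lambda<\pi/2$ | allowed | $\Theta_\Lambda(B^4)$ |
| Oblivious drift, $\Lambda\ge\pi/2$ | allowed | $B^{\kappa(\Lambda)+o(1)}$ |

**One kernel entry.** The same threshold governs error cancellation itself.

**Corollary 4.** *Suppose the rates are independent across shots, with a known distribution that respects the caps. In the worst case, estimating one ideal entry $K(x,x')$ to root-mean-square error $\eta$ with the oracle of Eq. 1 takes $\eta^{-\kappa(\Lambda)/2+o(1)}$ shots.*

The familiar $\eta^{-2}$ scaling therefore fails once the caps allow more than $\pi$ expected faults in the whole test.

## 5 Limitations

The noise must be Pauli–Lindblad on a known fault list, and it must not depend on the inputs being compared or on the insertions. Test points are measured in the same batch as training points, so we do not cover a stored classifier that is reused after further drift. We optimize shots per label and make no claim about the smallest usable batch or the optimal dependence on $\epsilon$.

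For $\Lambda\ge\pi/2$ without the mismatch condition, the upper bound needs oblivious drift. Its constant is independent of circuit size but very large.

The lower bounds concern the oracle of Eq. 1. They do not cover error correction, unlisted gates or classical simulation. Their instances use large noiseless blocks, and Theorem 1(b) uses rates that change from shot to shot. We report no experiments.

## 6 Conclusion

In the model studied here, unknown drifting noise imposes no error floor on quantum kernel learning, provided that the learner adds faults of its own. Below $\Lambda=\pi/2$, or with closely matched halves at any $\Lambda$, one random pattern inserted in both halves lets an SVM keep the noiseless shot exponent. Beyond the threshold, drift can hide most of the signal, and the worst-case exponent becomes exactly $\pi/\arctan(\pi/(2\Lambda))$.

## A Notation and shift operators

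The following notation applies both to one half of the test and to the whole test. For a function $v$ from patterns to a Hilbert space and a real vector $\xi$, put

$$(A_\xi v)(a)=\sum_\ell\xi_\ell\,v(a+g_\ell),\qquad \|v\|_\mu^2=\mathbb E_{a\sim\mu}\|v(a)\|^2 .$$

Write $|s|=\sum_\ell s_\ell$. Expanding the Poisson law gives

$$\mathbb E\,v(a+F)=(\mathcal N_sv)(a),\qquad \mathcal N_s=e^{A_s-|s|}.$$

The characters of the pattern group diagonalize all the $A_\xi$ at once, so identities between functions of these operators can be checked on eigenvalues. The eigenvalues of $A_\xi$ are real, with modulus at most $\sum_\ell|\xi_\ell|\le\|\xi\|_\nu$. Operator norms refer to $\|\cdot\|_\mu$, for which $A_\xi$ need not be self-adjoint.

We also use the conformal map

$$\Omega(\zeta)=\frac4\pi\arctan(-i\zeta)=\frac{2}{\pi i}\log\frac{1+\zeta}{1-\zeta}$$

from the unit disc onto the strip $|\operatorname{Re}\Omega|<1$. Its real part is $0$ on $(-1,1)$ and $1$ on the upper semicircle, and $\Omega(i\theta)=\omega$. Its inverse is $\zeta=i\tan(\pi\Omega/4)$. For $\Omega=p+iq$ with $|p|<1$,

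$$|\operatorname{Im}\zeta|=\frac{|\sin(\pi p/2)|}{\cos(\pi p/2)+\cosh(\pi q/2)}\le\tan\frac{\pi|p|}4 .\tag{5}$$

## B Expanded related-work comparison

**Noisy quantum kernels.** Wang et al. (2021) bound generalization under depolarizing noise. Govender & Sinayskiy (2026) bound the change in margin under a kernel perturbation. Hubregtsen et al. (2022) observe that the inversion test may fail to define a kernel when its backward half is not the adjoint of its forward half. These works analyze or post-process the kernel that the device supplies, and Theorem 3(b) shows that this kernel can carry no label information. From Anonymous (2027) we take the uniform pair schedule drawn in advance, and the use of orthogonal private directions in hard instances.

**Error mitigation.** Writing the ideal circuit as a signed combination of faulty ones is due to Temme et al. (2017). Strikis et al. (2021) learn the coefficients from Clifford circuits. Xie et al. (2025) insert a geometric number of errors drawn from an error sampler. Their method tolerates fluctuating rates when the whole-circuit error probability is below $1/2$, which our caps guarantee for $\Lambda<(\ln2)/2$. For stronger noise they propose splitting the noise map into factors.

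Drift is also addressed by tracking (Dasgupta & Humble, 2024) and by pulse-inverse amplification (Henao et al., 2023). Exponential overhead in the noise strength is a known limit of mitigation (Takagi et al., 2022). The threshold of Niroula et al. (2023) concerns mischaracterized noise in random circuits. Ours changes the power of the accuracy and persists when the noise distribution is known.

**Methods.** Landmark features follow Balcan et al. (2008) and Rahimi & Recht (2008). The cut norm and the reduction to boundedly many directions are in the spirit of Frieze & Kannan (1999). Polyanskiy et al. (2017) used duality and extremal problems for analytic functions to find a phase transition in population recovery, and our analysis follows that general plan. The hard instance starts from Carleman's formula (Aizenberg, 1993).

## C Proofs

### C.1 Shifts are bounded

**Lemma 5.** *Let $\mu$ be either law of Section 3, with $\rho>0$. If the vectors $\xi_j$ are orthonormal for $\|\cdot\|_\nu$, then*

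$$\sum_j\|A_{\xi_j}v\|_\mu^2\le\rho^{-1}\|v\|_\mu^2 .$$

*In particular, $\|A_\xi\|\le\|\xi\|_\nu/\sqrt\rho$.*

*Proof.* The functions $\ell\mapsto\xi_{j\ell}/\nu_\ell$ are orthonormal in $L^2(\nu)$. Bessel's inequality gives

$$\sum_j\|(A_{\xi_j}v)(a)\|^2\le\sum_\ell\nu_\ell\|v(a+g_\ell)\|^2 .$$

The number $k$ of inserted faults satisfies $\mathbb P(k=n+1)\ge\rho\,\mathbb P(k=n)$. Adding one more random fault to $a\sim\mu$ therefore gives a law bounded by $\mu/\rho$. Average the display over $a$. □

### C.2 Mirrored faults dominate the ideal kernel

*Proof of Eq. 3.* Fix inputs $x_i$ and real coefficients $p_i$. Put

$$v(a)=\sum_ip_i\phi_a(x_i),\qquad u=\mathcal N_sv,\qquad u'=\mathcal N_{s'}v .$$

These functions take values in a real Hilbert space. We have $p^\top Kp=\|v(0)\|^2$ and $p^\top K_tp=\langle u,u'\rangle_\mu$. If $v=0$ there is nothing to prove. Otherwise we bound the lengths of $u,u'$ and the angle between them.

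*Lengths.* Let $\mu_0$ be the law of a sum of $\mathrm{Poisson}(\Lambda)$ random faults, so that $\mu\ge(1-\rho)\mu_0$. Since $v=e^{|s|}e^{-A_s}u$ and $0\le s_\ell\le\Lambda\nu_\ell$,

$$\|v(0)\|\le e^{\Lambda}\sum_{k\ge0}\frac{\Lambda^k}{k!}\,\mathbb E\|u(g_{\ell_1}+\dots+g_{\ell_k})\|=e^{2\Lambda}\,\mathbb E_{a\sim\mu_0}\|u(a)\|\le\frac{e^{2\Lambda}\|u\|_\mu}{\sqrt{1-\rho}} .$$

Here the $\ell_j$ are independent with law $\nu$. The same bound holds for $u'$.

*Angle.* If $\sigma=0$, then $u=u'$. Otherwise, $u'$ is a positive multiple of $e^Au$ with $A=A_{s'-s}$. The curve $\tau\mapsto e^{\tau A}u/\|e^{\tau A}u\|_\mu$ lies on the unit sphere and has speed at most $\|A\|$. By Lemma 5, the angle between $u$ and $u'$ is at most

$$\sigma/\sqrt\rho=\sqrt{\pi\sigma/2}<\pi/2 .$$

Together these give $\langle u,u'\rangle_\mu\ge c\|v(0)\|^2$. □

### C.3 From domination to predictions

For features $\bar\phi_1,\dots,\bar\phi_{2N}$, let $L_{\rm tr}$ and $L_{\rm te}$ be the mean hinge losses on the revealed and hidden examples. Put $P(w)=\frac\lambda2\|w\|^2+L_{\rm tr}(w)$.

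**Lemma 6.** *If the features and labels are jointly independent of the coins, then*

$$\mathbb E\sup_w\,[L_{\rm te}(w)-P(w)]\le\frac1{\lambda N^2}\sum_{i=1}^{2N}\mathbb E\|\bar\phi_i\|^2 .$$

*Proof.* We use the contraction lemma with an offset (Meir & Zhang, 2003). For independent uniform signs $\varepsilon_i$, 1-Lipschitz functions $\ell_i$, and arbitrary functions $f_i$ and $R$, it states that

$$\mathbb E\sup_w\Big[R(w)+\sum_i\varepsilon_i\ell_i(f_i(w))\Big]\le\mathbb E\sup_w\Big[R(w)+\sum_i\varepsilon_if_i(w)\Big].$$

Condition on features and labels. Then $L_{\rm te}-L_{\rm tr}$ is the average, over the $N$ pairs, of a uniform sign times the difference of the two losses. Split it into first and second members, and give each part the penalty $\frac\lambda4\|w\|^2$. By contraction, each part contributes at most $\lambda^{-1}\mathbb E\|N^{-1}\sum_i\varepsilon_i\bar\phi_i\|^2$, where the sum runs over its $N$ members. Add the two bounds. □

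*Proof of Eq. 4.* Let $\bar K=T^{-1}\sum_tK_t$ on the $2N$ examples. By Eq. 3, $\bar K\succeq cK$, and its diagonal is at most one. So it is the Gram matrix of vectors $\bar\phi_i$ of norm at most one. The schedule ignores the coins, so these vectors and the labels are jointly independent of the coins, even under adaptive drift.

The linear map $\bar\phi_i\mapsto\phi_0(x_i)$ is well defined and has norm at most $c^{-1/2}$. Its adjoint sends the minimizer defining $L_B$ to a vector with the same scores and squared norm at most $B^2/c$. Hence

$$\mathbb E\min_wP(w)\le L_B+\frac{\lambda B^2}{2c}.\tag{6}$$

Next define

$$\Xi=(2N)^{-2}\max_{p,p'\in[-1,1]^{2N}}p^\top(\widehat K-\bar K)p' .$$

For fixed $p,p'$, the normalized expression is an average of $T$ martingale differences, each with conditional range at most $2$. The maximum is attained at one of $4^{2N}$ pairs of sign vectors. Hoeffding's lemma and the sub-Gaussian maximal inequality give

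$$\mathbb E\,\Xi\le\sqrt{4N\log4/T}\le2.36/N .$$

Let $w_\alpha=\lambda^{-1}\sum_i\alpha_iy_i\bar\phi_i$ and $f_i=\langle w_\alpha,\bar\phi_i\rangle$. Since $0\le\alpha_i\le1/N$,

$$\frac1N\sum_{i=1}^{2N}|\widehat f_i-f_i|\le\frac{4\Xi}{\lambda}.\tag{7}$$

The left side of Eq. 2 equals

$$\sum_{i\text{ labeled}}\Big[\frac1N(1-y_i\widehat f_i)_+-\alpha_i(1-y_i\widehat f_i)\Big].$$

Each term is $1/N$-Lipschitz in $\widehat f_i$. With $f$ in place of $\widehat f$, the sum is the duality gap of the SVM with kernel $\bar K$, which is at least $P(w_\alpha)-\min P$.

The fraction of mistakes is at most the mean hinge loss of $\widehat f$ on the hidden examples. Replace $\widehat f$ by $f$ on both sets of examples, at the total cost given by Eq. 7. The fraction of mistakes is then at most

$$\min_wP(w)+\sup_w[L_{\rm te}(w)-P(w)]+\frac1{\lambda N}+\frac{4\Xi}\lambda .$$

By Eq. 6 and Lemma 6, its expectation is at most $L_B+\lambda B^2/(2c)+12.5/(\lambda N)$. The stated $\lambda$ gives Eq. 4. Taking $N=\lceil25B^2/(c\epsilon^2)\rceil$, with $T/N=N^2$, completes Theorem 2. □

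### C.4 Inverting averaged noise at any strength

We now work with the whole test, as in Section 3.2. Thus $s$ has $2m$ coordinates and $0\le s_\ell\le2\Lambda\nu_\ell$.

Fix $0<\omega'<\omega$. Choose $\omega_1\in(\omega',\omega)$, then $\rho<1$ and $\theta_2$, so that

$$\theta_1:=\rho^{-1}\tan(\pi\omega_1/4)<\theta_2<\theta .$$

Constants $C$ in this subsection and the next depend only on $\Lambda$ and $\omega'$.

Let $\mathcal P$ be the set of functions $v:\mathbb G^2\to\mathbb C$ such that $\|e^{iA_\xi}v\|_\infty\le1$ for every real $\xi$. This set is compact, convex and symmetric. It is invariant under shifts and under every $e^{iA_\xi}$.

**Lemma 7.** *For all inputs $x,x'$, the function $v_{xx'}(a,b)=\langle\phi_a(x),\phi_b(x')\rangle$ lies in $\mathcal P$.*

*Proof.* We can write $v_{xx'}(a,b)=\langle\Pi,\mathcal C\Pi\rangle$, where $\Pi=|0\rangle\langle0|$ has Hilbert–Schmidt norm one and $\mathcal C$ is a product of conjugations by unitaries.

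Let $\mathcal G_\ell$ be conjugation by the Pauli operator of fault $\ell$. These maps commute within a slice. Applying $e^{iA_\xi}$ to $v_{xx'}$ inserts $\cos\xi_\ell+i\sin\xi_\ell\,\mathcal G_\ell$ at the slice of each fault $\ell$. Since $\mathcal G_\ell$ is a self-adjoint involution, this map is unitary on Hilbert–Schmidt space. The result is a matrix element of a unitary between unit vectors, so it has modulus at most one. □

**Lemma 8 (Interpolation).** *For $u\in\mathcal P$ and real $\xi$,*

$$\|e^{iA_\xi}u\|_\mu\le C\,e^{\theta_1\|\xi\|_\nu}\,\|u\|_\mu^{\omega'} .$$

*Proof.* The case $\xi=0$ follows from $\|u\|_\mu\le1$. Otherwise put $\tau=\|\xi\|_\nu$ and $X=A_\xi/\tau$. The eigenvalues of $X$ lie in $[-1,1]$, and $\|\rho X\|\le\sqrt\rho<1$ by Lemma 5.

Consider

$$\Phi(w)=e^{w^2}\exp\!\big(i\tau\cdot\rho^{-1}i\tan(\pi w/4)\big).$$

It is analytic on $|\operatorname{Re}w|\le\omega_1$. By Eq. 5, it satisfies $|\Phi(w)|\le e^{1-(\operatorname{Im}w)^2}e^{\theta_1\tau}$ there. Fourier inversion on the imaginary axis, with a contour shift to $\operatorname{Re}w=\pm\omega_1$, gives

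$$\Phi(w)=\int_{\mathbb R}\widehat\Phi(p)\,e^{pw}\,dp\quad(w\in i\mathbb R),\qquad|\widehat\Phi(p)|\le Ce^{\theta_1\tau-\omega_1|p|}.$$

Substituting $w=\Omega(\rho\zeta)$ at each eigenvalue $\zeta$ of $X$ yields

$$e^{i\tau X}=e^{-\Omega(\rho X)^2}\int_{\mathbb R}\widehat\Phi(p)\,e^{p\,\Omega(\rho X)}\,dp .\tag{8}$$

The power series of $\Omega$ gives $\|\Omega(\rho X)\|\le C$, so the prefactor has norm at most $C$.

We bound $e^{p\Omega(\rho X)}u$ in two ways. First, $|e^{p\Omega}|\le e^{|p|}$ on the unit disc. Its Taylor coefficients obey the same bound, so

$$\|e^{p\Omega(\rho X)}u\|_\mu\le Ce^{|p|}\|u\|_\mu .$$

Second, $\Omega(\rho\zeta)$ is purely imaginary for real $|\zeta|<1/\rho$. Multiply $e^{p\Omega(\rho\zeta)}$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is compactly supported in $(-1/\rho,1/\rho)$. The product has $C^2$ norm at most $C(1+p^2)$, so its Fourier transform has $L^1$ norm at most $C(1+p^2)$. Thus $e^{p\Omega(\rho X)}$ is a combination of the operators $e^{itX}$ with that total weight. Since $u\in\mathcal P$,

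$$\|e^{p\Omega(\rho X)}u\|_\mu\le C(1+p^2).$$

The weighted geometric mean of the two bounds is at most $C(1+p^2)e^{\omega'|p|}\|u\|_\mu^{\omega'}$. Insert it in Eq. 8. The integral converges because $\omega'<\omega_1$. □

**Lemma 9 (Stability).** *Let $Y=\mathbb E\,\mathcal N_s$ for any distribution of rates that respects the caps. For every $v\in\mathcal P$,*

$$|v(0)|\le C\,\|Yv\|_\mu^{\omega'} .$$

*Proof.* Write $s=\Lambda\nu+\delta$, so that $\|\delta\|_\nu\le\Lambda$. Then

$$Y=e^{\Lambda A_\nu}Y_0,\qquad Y_0=\mathbb E\big[e^{-|s|}e^{A_\delta}\big].$$

*Step 1: reduce to boundedly many directions.* In the inner product of $\|\cdot\|_\nu$, the second-moment operator of $\delta$ has trace at most $\Lambda^2$. Let $\xi_1,\dots,\xi_d$ be its leading orthonormal eigenvectors, taking all of them if there are fewer than $d$. The remaining eigenvalues are at most $\Lambda^2/d$. Split $\delta=\delta^\parallel+\delta^\perp$ accordingly. Lemma 5 gives

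$$\mathbb E\|A_{\delta^\perp}u\|_\mu^2\le\frac{\Lambda^2}{\rho d}\|u\|_\mu^2\qquad\text{for every }u .$$

Integrating along the segment from $\delta^\parallel$ to $\delta$ gives

$$\|(e^{A_\delta}-e^{A_{\delta^\parallel}})u\|_\mu\le e^{\Lambda/\sqrt\rho}\|A_{\delta^\perp}u\|_\mu .$$

Identify the span of the $\xi_j$ with $\mathbb R^d$. Put $\bar\delta=\mathbb E\delta^\parallel$ and $\mathbf A=(A_{\xi_1},\dots,A_{\xi_d})$. For $\gamma>0$ define the entire function

$$G(z)=\mathbb E\big[e^{-|s|}e^{\delta^\parallel\cdot z}\big]+\gamma\,e^{-\bar\delta\cdot z},\qquad z\in\mathbb C^d .$$

By the two preceding bounds, the operator $E=G(\mathbf A)-Y_0$ satisfies

$$\|E\|\le e^{\Lambda/\sqrt\rho}\big(\Lambda/\sqrt{\rho d}+\gamma\big).\tag{9}$$

*Step 2: $G$ has no zeros in a tube.* Suppose $|\operatorname{Im}z|\le\theta_2$. Every exponential in $G(z)$ then has argument at most $\Lambda\theta_2<\pi/2$ in absolute value. With $x=\operatorname{Re}z$, Jensen's inequality and $|s|\le2\Lambda$ give

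$$\operatorname{Re}G(z)\ge\cos(\Lambda\theta_2)\big(e^{-2\Lambda}e^{\bar\delta\cdot x}+\gamma e^{-\bar\delta\cdot x}\big)\ge G_0:=2\cos(\Lambda\theta_2)\,e^{-\Lambda}\sqrt\gamma .$$

Choose $\gamma$ small and then $d$ large, so that Eq. 9 gives $\|E\|\le G_0/2$. These choices depend only on $\Lambda$ and $\omega'$.

*Step 3: expand the inverse in plane waves.* On each character, the eigenvalue of $G(\mathbf A)$ is at least $G_0$, and that of $E$ has modulus at most $G_0/2$. Hence

$$Y_0^{-1}=\sum_{k\ge0}E^kG(\mathbf A)^{-k-1}.$$

For real $x$, write $e^{-x\cdot x}G(x)^{-k-1}=\int_{\mathbb R^d}\Psi_k(\xi)e^{i\xi\cdot x}d\xi$. Shifting the contour in the formula for $\Psi_k(\xi)$ by $-i\theta_2\xi/|\xi|$ gives

$$|\Psi_k(\xi)|\le C\,G_0^{-k-1}e^{-\theta_2|\xi|}.$$

Since $\|e^{\mathbf A\cdot\mathbf A}\|\le e^{d/\rho}$, we obtain

$$Y_0^{-1}=\int_{\mathbb R^d}M(\xi)\,e^{iA_\xi}\,d\xi,\qquad M(\xi)=e^{\mathbf A\cdot\mathbf A}\sum_k\Psi_k(\xi)E^k,\qquad\|M(\xi)\|\le Ce^{-\theta_2|\xi|}.$$

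Finally, $u=Yv$ is an average of shifts of $v$, so $u\in\mathcal P$. Apply Lemma 8 to $v=e^{-\Lambda A_\nu}Y_0^{-1}u$:

$$\|v\|_\mu\le C\|u\|_\mu^{\omega'}\int_{\mathbb R^d}e^{-(\theta_2-\theta_1)|\xi|}d\xi\le C\|u\|_\mu^{\omega'} .$$

The claim follows because $\mu(0)\ge1-\rho$. □

**Lemma 10 (Weights).** *For every such $Y$ and every $\eta>0$, there is a real function $h$ on $\mathbb G^2$ with*

$$\|h\|_\mu\le C\eta^{1-1/\omega'},\qquad|K(x,x')-\langle h,Yv_{xx'}\rangle_\mu|\le\eta\quad\text{for all }x,x' .$$

*Proof.* Let $C_0$ be the constant of Lemma 9, and put $W_0=C_0^{1/\omega'}\eta^{1-1/\omega'}$. Then $C_0t^{\omega'}\le\eta+W_0t$ for all $t\ge0$. Let $v$ range over the real members of $\mathcal P$. The minimax theorem gives

$$\min_{\|h\|_\mu\le W_0}\max_v\,[v(0)-\langle h,Yv\rangle_\mu]=\max_v\,[v(0)-W_0\|Yv\|_\mu]\le\eta .$$

Apply this to $\pm v_{xx'}$, using Lemma 7. □

### C.5 The fault-landmark SVM

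*Proof of Theorem 1(a).* Put $\omega'=4/\kappa'$ and $\epsilon_0=\epsilon/3$. Fix the oblivious rate sequence, and let $Y$ be the average of its $T$ noise operators. Given the examples and landmarks, $H_{ij}$ is a sum of independent Bernoulli variables with total mean $(Yv_{x_ix_{z_j}})(a_j)\le1$. The features $\bar\phi_i=H_{i\cdot}/\sqrt N$ therefore satisfy $\mathbb E\|\bar\phi_i\|^2\le2$.

We construct a good comparator, which the learner need not know. Condition on the examples and give $\mathbb R^{2N}$ the root-mean-square norm. Let $f^\circ$ be the scores of the minimizer defining $L_B$. In an orthonormal eigenbasis of $K/(2N)$, with eigenvalues $\lambda_k$, the coefficients $f_k$ of $f^\circ$ vanish when $\lambda_k=0$ and satisfy $\sum_kf_k^2/\lambda_k\le B^2$.

Let $\beta$ have coefficients $f_k/\lambda_k$ when $\lambda_k\ge\epsilon_0^2/B^2$, and zero otherwise. Then

$$\|\beta\|\le B^2/\epsilon_0,\qquad\|f^\circ-K\beta/(2N)\|\le\epsilon_0 .$$

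Take $h$ from Lemma 10 with $\eta=\epsilon_0^2/B^2$, and define $\bar w\in\mathbb R^N$ by $\bar w_j=\beta_{z_j}h(a_j)/\sqrt N$. Its Euclidean norm satisfies

$$\mathbb E\|\bar w\|^2=\|\beta\|^2\|h\|_\mu^2\le W^2,\qquad W:=C\epsilon_0(B/\epsilon_0)^{2/\omega'} .$$

The mean of the score $\langle\bar w,\bar\phi_i\rangle$ is within $\eta\|\beta\|\le\epsilon_0$ of $(K\beta)_i/(2N)$. Its variance has two parts:

- Given the landmarks, the score is a sum over independent shots, with variance at most $\|\bar w\|^2/N$.
- Its conditional mean is an average of $N$ independent terms, each with second moment at most $W^2$.

The total variance is thus at most $2W^2/N$. All these objects are independent of the coins, so

$$\mathbb E\,P(\bar w)\le L_B+2\epsilon_0+W\sqrt{2/N}+\lambda W^2/2 .$$

By Lemma 6, the error of the minimizer of $P$ exceeds this bound by at most $4/(\lambda N)$. With $\lambda=\sqrt{8/N}/W$, the error is at most

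$$L_B+2\epsilon_0+3W\sqrt{2/N}.$$

Taking $N=\lceil18W^2/\epsilon_0^2\rceil$ gives excess at most $\epsilon$, with $T/N=2N\le C(B/\epsilon)^{\kappa'}$. □

### C.6 Hiding a label in a quantum circuit

For the lower bounds, $g_\ell$ is a $Z$ fault on the $\ell$th of $m$ qubits, placed between two blocks, and $r_\ell=\Lambda/m$. So $\mathbb G=\{0,1\}^m$. We write $|a|$ for Hamming weight.

**Lemma 11.** *Let $v(a)=\sum_{k\in\{0,1\}^m}(-1)^{k\cdot a}\widehat v_k$ take values in a complex Hilbert space, with $\sum_k\|\widehat v_k\|\le1/2$ and $v(0)\ne0$. Let the rates be independent and identically distributed across shots. Suppose that every insertion $(a,b)$ available to the learner satisfies*

$$|\mathbb E\langle v(b+F'),v(a+F)\rangle|\le\Delta,$$

*where the expectation includes the rates. If $B\ge\sqrt2/\|v(0)\|$, the learner's worst-case error over instances with $L_B=0$ is at least*

$$\tfrac12-\tfrac32\Delta\sqrt{T/N}.$$

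*In particular, error at most $1/4$ requires $T/N\ge1/(36\Delta^2)$.*

*Proof.* We may restrict to the finite-dimensional span of the $\widehat v_k$. Choose a positive probability vector with $p_k\ge\|\widehat v_k\|$. The map $V|k\rangle=\widehat v_k/\sqrt{p_k}$ has Hilbert–Schmidt norm at most one, so it is a contraction.

An input is $x=(y,u)$, with a uniform label $y$ and an independent uniform tag $u\in\{1,\dots,M\}$. The first block prepares

$$\tfrac1{\sqrt2}\Big(|0\rangle|0^m\rangle+|1\rangle\sum_k\sqrt{p_k}\,|k\rangle\Big).$$

The second block, with ancillas, extends the isometry

$$|0\rangle|0^m\rangle\mapsto|\mathrm{ref}\rangle,\qquad|1\rangle|\chi\rangle\mapsto yV\chi+J_u(I-V^\dagger V)^{1/2}\chi .$$

Here the $J_u$ are isometries. Their ranges, the range of $V$ and the vector $|\mathrm{ref}\rangle$ are mutually orthogonal. Under pattern $a$, the output is $(|\mathrm{ref}\rangle+y\,v(a))/\sqrt2$ plus a vector in the range of $J_u$.

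The operator

$$w=\frac{|\mathrm{ref}\rangle\langle v(0)|+|v(0)\rangle\langle\mathrm{ref}|}{\|v(0)\|^2}$$

has norm $\sqrt2/\|v(0)\|$ and satisfies $\langle w,\phi_0(x)\rangle=y$. Hence $L_B=0$.

Condition on all tags being distinct, an event whose probability tends to one as $M\to\infty$. A shot with $i=j$ does not depend on any label, because the second block cancels. A shot with $i\ne j$ has mean

$$\tfrac14\,\mathbb E\big|1+y_iy_j\langle v(b+F'),v(a+F)\rangle\big|^2\in[9/64,\,25/64].$$

Flipping $y_i$ changes this mean by at most $\Delta$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of such a shot is at most $9\Delta^2$ in either direction.

Let $n_i$ count the shots that involve the hidden example $i$. Condition on the coins and on all other labels. By the chain rule and Pinsker's inequality, the transcripts under $y_i=\pm1$ have squared total variation distance at most $\frac92\Delta^2\,\mathbb En_i$. Since $\sum_in_i\le2T$, Jensen's inequality bounds the average distance by $3\Delta\sqrt{T/N}$. The error on each label is at least half of one minus its distance. □

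*Proof of Theorem 3.* With $s=s'=r$, the patterns $F,F'$ are independent and $\mathbb E(-1)^{|F|}=e^{-2\Lambda}$.

For (a), take $v(a)=(\sqrt2/B)(-1)^{|a|}$. Lemma 11 applies with $\Delta=2e^{-4\Lambda}/B^2$.

For (b), take

$$v(a)=\frac{(-1)^{|a|}-e^{-2\Lambda}}{2(1+e^{-2\Lambda})}.$$

Then $v(0)=\frac12\tanh\Lambda$ and $\mathbb Ev(F)=0$. The only available insertion is $a=b=0$, so Lemma 11 applies with $\Delta=0$. □

### C.7 The matching lower bound above the threshold

*Proof of Theorem 1(b).* Here $\theta=\pi/(2\Lambda)<1$ and $\omega<1$. Constants depend only on $\Lambda$. On each shot, let a fair coin choose $(s,s')=(r,0)$ or $(0,r)$.

*Step 1: the construction.* Let $\Gamma=\{z=x+i\theta:|z|<1\}$ be a horizontal chord of the unit disc. For large $R$, put $Q=e^{-R\Omega}$. Then $|Q|=1$ on $(-1,1)$, $|Q|=e^{-R}$ on the upper semicircle, and $|Q|\le1$ between them.

For each integer $k\ge0$, define $f_k\in L^2(\Gamma,dx)$ by

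$$f_k(z)=\frac1{2\pi i}\int_{-1}^1\frac{Q(t)\,t^k}{t-z}\,dt ,$$

and put $v(a)=\frac\theta2f_{|a|}$. For $t\in[-1,1]$, the function

$$t^{|a|}=\prod_\ell\Big(\frac{1+t}2+\frac{1-t}2(-1)^{a_\ell}\Big)$$

has nonnegative Fourier coefficients that sum to one. Also $|t-z|\ge\theta$, and $\Gamma$ has length at most $2$. Therefore

$$\sum_k\|\widehat v_k\|\le\frac\theta2\cdot\frac{2\sqrt2}{2\pi\theta}<\frac12,$$

as Lemma 11 requires.

*Step 2: inner products.* We claim that, uniformly in $j,k\ge0$,

$$\int_\Gamma f_j\overline{f_k}\,dx=\int_\Gamma|Q(z)|^2z^j\bar z^k\,dx+O(e^{-2R}).\tag{10}$$

Cauchy's formula on the upper half-disc gives $f_k(z)=Q(z)z^k-E_k(z)$, where $E_k$ is the same Cauchy integral taken over the upper semicircle. The function $E_k$ is analytic in the whole open disc and satisfies

$$|E_k(z)|\le Ce^{-R}\log\frac2{1-|z|}.\tag{11}$$

The logarithm is square integrable on $\Gamma$, so $\int_\Gamma E_j\overline{E_k}\,dx=O(e^{-2R})$.

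It remains to bound the cross terms $\int_\Gamma Q(z)z^j\overline{E_k(z)}\,dz$. Let $z^\sharp=\bar z+2i\theta$ be the reflection of $z$ in $\Gamma$, so that $z^\sharp=z$ on $\Gamma$. In the cap between $\Gamma$ and the circular arc above it,

$$1-|z^\sharp|^2=(1-|z|^2)+4\theta(\operatorname{Im}z-\theta).$$

The right side is at least a constant times the distance from $z$ to the nearer endpoint of $\Gamma$. Hence $z\mapsto\overline{E_k(z^\sharp)}$ is analytic in the cap. By Eq. 11, it is at most $Ce^{-R}$ times a factor that grows only logarithmically at the two endpoints.

We may therefore move the contour from $\Gamma$ to the arc. On the arc $|Q(z)z^j|=e^{-R}$, so each cross term is $O(e^{-2R})$. This proves Eq. 10.

*Step 3: the ideal signal.* The function $\operatorname{Re}\Omega$ equals $\omega$ at $i\theta$ and is Lipschitz nearby. Take $j=k=0$ in Eq. 10 and restrict the integral on the right to $|x|\le1/R$. Since $\omega<1$, for large $R$ we get

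$$\|v(0)\|^2\ge c\,e^{-2\omega R}/R .\tag{12}$$

*Step 4: the observed signal.* Under rates $r$, the pattern $F$ is a sum of $n\sim\mathrm{Poisson}(\Lambda)$ uniformly chosen unit vectors. For fixed $|z|<1$,

$$\sup_a\big|\mathbb E\,z^{|a+F|}-z^{|a|}e^{\Lambda(z-1)}\big|\longrightarrow0\qquad(m\to\infty).$$

Indeed, if $|a|\le\sqrt m$, then $|a+F|=|a|+n$ with probability $1-o(1)$. If $|a|>\sqrt m$, both terms are $o(1)$.

Now take $j=|a+F|$ and $k=|b+F'|$ in Eq. 10. By dominated convergence, the expectation of its main term differs by $o(1)$, uniformly in $a,b$, from

$$\int_\Gamma|Q(z)|^2z^{|a|}\bar z^{|b|}\;\frac{e^{\Lambda(z-1)}+e^{\Lambda(\bar z-1)}}2\,dx .$$

On $\Gamma$ the last factor is $e^{\Lambda(x-1)}\cos(\Lambda\theta)=0$. For $m$ large enough in terms of $R$, Lemma 11 therefore applies with $\Delta=Ce^{-2R}$.

Given a large $B$, choose $R$ so that the right side of Eq. 12 equals $2/B^2$. Then $R=O(\log B)$, and

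$$T/N\ge c\,e^{4R}\ge c'\,(B^2/\log B)^{2/\omega}.$$

Since $2/\omega=\kappa(\Lambda)/2$, this is the claim. □

### C.8 Completing Theorem 1 and Corollary 4

*Proof of Theorem 1(c) and the limit.* If $\Lambda<\pi/2$, apply Theorem 2 with $\sigma=\Lambda$ and Theorem 3(a). For the limit, the upper bound is part (a). The lower bound is Theorem 3(a) when $\Lambda\le\pi/2$, and part (b) otherwise. □

*Proof of Corollary 4.* The operator $Y$ is known, so it determines a function $h$ as in Lemma 10. Average $h(a)Z$ over $n$ shots with independent insertions $a\sim\mu$. The bias is at most $\eta$ and the variance is at most $C\eta^{2-2/\omega'}/n$. After halving $\eta$, it follows that $n=O(\eta^{-2/\omega'})$ shots suffice, for every $\omega'<\omega$.

For the lower bound, use the circuit of Lemma 11 with the inputs $(+1,1)$ and $(y,2)$. The two possible ideal entries differ by $\|v(0)\|^2$. By Chebyshev's inequality, root-mean-square error at most $\|v(0)\|^2/4$ identifies $y$ with probability at least $3/4$. Each shot has divergence at most $9\Delta^2$, so this needs $\Omega(\Delta^{-2})$ shots.

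The function $v$ from Theorem 3(a) gives exponent $2$. For $\Lambda>\pi/2$, the function from Appendix C.7 gives exponent $2/\omega=\kappa(\Lambda)/2$. □
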